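# THE CONSTANT IN THE CUBE-ROOT RISK BOUND FOR ISOTONIC REGRESSION

Claude

*Autonomous unpublished manuscript*

For $1\le p<3$, the normalized maximum $\ell_p$ risk of the isotonic least squares estimator, over nondecreasing functions of total variation at most $V$, is shown to converge. The errors are independent and centered, with a common variance, uniformly integrable squares and bounded $p$th moments. The limit depends on $p$ only and is the value of a variational problem for staircases in white noise. For every such $p$ it exceeds the Chernoff constant, which disproves a conjecture of Zhang (2002). For $p=2$ it lies between $0.930$ and $1.155$, where the earlier bounds were $0.81$ and $2.75$. For normal errors and $p=2$, the number of values taken by any least favorable function is of exact order $n^{1/3}$.

*Key words and phrases.* Isotonic regression, least squares estimator, maximum risk, least favorable function, Chernoff's distribution.

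**1. Introduction.** In this paper we identify the best constant in the uniform cube-root risk bound for isotonic regression, and we describe the regression functions which are hardest for the least squares estimator (LSE).

The observations are

$$y_i\equiv f(t_i)+\varepsilon_i,\qquad 1\le i\le n,\tag{1.1}$$

where $t_1<\cdots<t_n$ are deterministic, $f$ is nondecreasing, and the errors are independent with mean zero and variance $\sigma^2>0$. The LSE and its $\ell_p$ risk are

$$\hat f_n\equiv\arg\min\Big\{\sum_{i=1}^n\big(y_i-f(t_i)\big)^2: f\text{ is nondecreasing}\Big\},\tag{1.2}$$

$$R_{n,p}(f)\equiv\Big(\frac1n\sum_{i=1}^nE\big|\hat f_n(t_i)-f(t_i)\big|^p\Big)^{1/p}.\tag{1.3}$$

Put $V(f)\equiv f(t_n)-f(t_1)$. For $1\le p<3$, under the moment conditions (2.4) below, Zhang (2002, Theorem 2.3) proved that

$$c_p+o(1)\le M_{n,p}\equiv\frac{n^{1/3}}{\sigma^{2/3}V^{1/3}}\sup_{V(f)\le V}R_{n,p}(f)\le M_p+o(1).\tag{1.4}$$

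Here $c_p\equiv2^{2/3}(E|Z|^p)^{1/p}$, and $Z$ has Chernoff's distribution, the law of the maximizer of $W(t)-t^2$ for a two-sided Brownian motion $W$. One has $c_2\approx0.815$ and $M_2<2.75$, while $M_p\to\infty$ as $p\uparrow3$. The lower bound comes from a linear function, and Remark 2.1 of that paper conjectures that it is sharp.

Under the same conditions we prove that $M_{n,p}$ converges to a constant $C_p$, given by (2.3), and that the conjecture fails for every $p\in[1,3)$:

$$\lim_{n\to\infty}M_{n,p}=C_p>c_p,\qquad 0.930<C_2\le\frac2{\sqrt3}<1.155,\qquad \lim_{p\uparrow3}C_p=2^{1/3}.\tag{1.5}$$

We bound $C_p$ from both sides in closed form, but we do not obtain a closed form for $C_p$ itself.

Chernoff's distribution entered monotone estimation through the pointwise limit theorems of Prakasa Rao (1969) and Brunk (1970). Groeneboom (1985) and Durot (2002, 2007) showed that it also governs integrated losses at a fixed smooth, strictly monotone function. Meyer and Woodroofe (2000) bounded the squared error risk for normal errors by Stein's identity. After Zhang (2002), Chatterjee (2014) gave lower bounds of order $n^{-1/3}$ for individual functions. Chatterjee, Guntuboyina and Sen (2015), Bellec (2018) and Gao, Han and Zhang (2020) studied piecewise constant functions and oracle inequalities, and Soloff, Guntuboyina and Pitman (2019) computed the risk at a constant function exactly. Dai, Song, Barber and Raskutti (2020) showed that without smoothness the bias can be of order $n^{-1/3}$, up to logarithms. Recently, Shang (2026) determined the squared error risk at each function up to constant factors, and Baraud (2026) obtained $\ell_1$ bounds for heteroscedastic and heavy-tailed errors. To our knowledge, the constants in (1.4) had not been improved, and $M_{n,p}$ was not known to converge.

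Our lower bounds come from staircases whose steps are as long as the blocks of the LSE. Our upper bounds come from a functional which decreases along each step, by an amount that controls the error, and which increases at each jump by at most two-thirds of its height. The results are stated in Section 2 and proved in Section 3, with three lemmas in the Appendix. We write $f_j\equiv f(t_j)$ and $\hat f_j\equiv\hat f_n(t_j)$, and $k(f)$ is the number of distinct values among the $f_j$. The letter $K$ denotes a finite constant which may change from line to line.

**2. The maximum risk of the LSE.** Let $\mathcal G$ be the class of right-continuous nondecreasing step functions $g$ on $\mathbb R$, with finitely many jumps in bounded intervals, such that $g(t+T)=g(t)+T$ for some period $T>0$ and all $t$. For $g\in\mathcal G$ set $Y(t)\equiv\int_0^tg(s)\,ds+W(t)$ and

$$D_t^-(a)\equiv\sup_{u\ge0}\{Y(t)-Y(t-u)-au\},\qquad D_t^+(a)\equiv\sup_{u\ge0}\{Y(t)-Y(t+u)+au\}.\tag{2.1}$$

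These are the depths of the minima of $Y(s)-as$ to the left and to the right of $t$. The isotonic estimator $\hat g(t)$ is the slope at $t$ of the greatest convex minorant of $Y$. For each $t$, almost surely, $D_t^-(a)-D_t^+(a)$ is continuous and strictly decreasing in $a$, with root $\hat g(t)$. This gives the switching relation [cf. Groeneboom (1985)]

$$\{\hat g(t)>a\}=\{D_t^-(a)>D_t^+(a)\},\qquad\{\hat g(t)<a\}=\{D_t^-(a)<D_t^+(a)\}.\tag{2.2}$$

Define

$$\rho_p(g)\equiv\frac1T\int_0^TE|\hat g(t)-g(t)|^p\,dt,\qquad C_p\equiv\sup_{g\in\mathcal G}\rho_p^{1/p}(g).\tag{2.3}$$

By Jensen's inequality, $C_p$ is nondecreasing in $p$.

The errors $\varepsilon_i\equiv\varepsilon_{n,i}$ may form a triangular array, independent within rows. As in Zhang (2002, Theorem 2.3), we assume

$$E\varepsilon_{n,i}=0,\quad E\varepsilon_{n,i}^2=\sigma^2,\quad\{\varepsilon_{n,i}^2\}\text{ is uniformly integrable},\quad\sup_{n,i}E|\varepsilon_{n,i}|^p<\infty.\tag{2.4}$$

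For centered i.i.d. errors this requires only a finite moment of order $p\vee2$. Let $s_{n,p}\equiv n^{-1}\sum_{m=1}^nm^{-p/2}$.

THEOREM 2.1. *Let $1\le p<3$ and suppose* (2.4) *holds.*

(i) *Let $V_n>0$ be such that*

$$\delta_n\equiv\{V_n/(n\sigma)\}^{1/3}\to0,\qquad s_{n,p}=o(\delta_n^p),\tag{2.5}$$

*for example, $V_n=V$ fixed. Then*

$$\lim_{n\to\infty}\frac{n^{1/3}}{\sigma^{2/3}V_n^{1/3}}\sup_{V(f)\le V_n}R_{n,p}(f)=C_p.\tag{2.6}$$

(ii) *For each $\eta>0$ there is $K_\eta<\infty$, depending on $\eta$, $p$ and the law of the array $\{\varepsilon_{n,i}/\sigma\}$, such that for all $n$ and all nondecreasing $f$,*

$$\frac{R_{n,p}^p(f)}{\sigma^p}\le(C_p^p+\eta)\Big(\frac{V(f)}{n\sigma}\Big)^{p/3}+K_\eta\Big(\frac{V(f)}{n\sigma}+s_{n,p}\Big).\tag{2.7}$$

By (i), $C_p$ cannot be replaced by a smaller number in (2.7).

Next we bound $C_p$. Let $N$ be standard normal, let $\mu_p\equiv E|N|^p=2^{p/2}\Gamma((p+1)/2)/\sqrt\pi$, and let $\gamma_0$ be Euler's constant. Define $\underline C_p>0$ by

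$$\underline C_p^{\,p}\equiv\frac6p\Big(\frac{6-2p}{p\mu_p}\Big)^{(6-2p)/(3p-6)}\quad(p\ne2),\qquad \underline C_2^{\,2}\equiv3e^{-(5-\gamma_0-\log2)/3}.\tag{2.8}$$

THEOREM 2.2. (i) *For $1\le p<3$, $C_p\ge\underline C_p$ and $C_p>c_p$.*

(ii) *For $2\le p<3$,*

$$C_p\le2(p+1)^{-1/p}.\tag{2.9}$$

*Moreover, $C_p\le2/\sqrt3$ for $1\le p\le2$, and $C_1\le2^{5/3}/3$.*

Thus $0.699<C_1<1.059$ and $0.865<C_2^2\le4/3$. Both $\underline C_p$ and the bound (2.9) tend to $2^{1/3}$ as $p\uparrow3$, so (1.5) follows.

For $p=2$ and fixed $V$, the lower bound is produced by about $0.29(nV^2/\sigma^2)^{1/3}$ equal steps. Asymptotically, their mean squared error exceeds that of the linear function by at least 30%. For normal errors, the exact maximizers of the risk have a number of steps of the same order.

THEOREM 2.3. *Let the errors be i.i.d. $N(0,\sigma^2)$ and let $V>0$. For every $n$, $R_{n,2}$ attains its maximum over the nondecreasing $f$ with $V(f)\le V$, and every maximizer $f$ satisfies*

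$$k(f)\le1+4nR_{n,2}^2(f)/\sigma^2.\tag{2.10}$$

*For fixed $V$ and $\sigma$ there is $\kappa>0$ such that, for all large $n$, every maximizer satisfies*

$$\kappa\le\frac{k(f)}{(nV^2/\sigma^2)^{1/3}}\le\frac{16}3+o(1).\tag{2.11}$$

REMARK 2.1. Zhang (2002, Remark 2.1) also suggested that $c_p$ gives the exact constant at a fixed $f$ whenever the empirical distribution of the design has a continuous limit. This fails for designs which depend on $n$. Choose $g$ with $\rho_p(g)>c_p^p$, construct $f_1,\dots,f_n$ from $g$ as in the proof of Theorem 2.1, and put $t_j\equiv(f_j-f_1)/V$. Ties can be separated by an arbitrarily small perturbation. Since $g(t)-t$ is bounded, the design is asymptotically uniform on $[0,1]$. Yet the normalized risk of the linear function $Vt$ has lower limit at least $\rho_p^{1/p}(g)>c_p$.

REMARK 2.2. We do not know whether a staircase with equal steps attains the supremum in (2.3).

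**3. Proofs of Theorems 2.1–2.3.** By scaling, we take $\sigma=1$ here and in the Appendix.

PROOF OF THEOREM 2.1. (i) Write $\delta\equiv\delta_n$, $T_n\equiv n\delta^2=V_n/\delta$ and $I_j\equiv[(j-1)\delta^2,j\delta^2)$. Since $s_{n,p}\ge n^{-p/2}$, (2.5) implies $T_n\to\infty$. Suppose that $g_n\in\mathcal G$ and $f$ are related by

$$g_n(T_n)-g_n(0)\le T_n,\qquad f_j=\delta^{-1}\int_{I_j}g_n(t)\,dt,\quad1\le j\le n.\tag{3.1}$$

Then $V(f)\le V_n$. With $e_j\equiv(\hat f_j-f_j)/\delta$, Lemma A.2 gives, for each $M<\infty$,

$$\frac1n\sum_{j=1}^nE(|e_j|\wedge M)^p-\frac1{T_n}\int_0^{T_n}E\big(|\hat g_n(t)-g_n(t)|\wedge M\big)^p\,dt\to0.\tag{3.2}$$

For the upper bound, take any sequence of $f$ with $V(f)\le V_n$. Put $g_n\equiv f_j/\delta$ on $I_j$, and extend it by $g_n(t+T_n)=g_n(t)+T_n$. Since $V(f)/\delta\le T_n$, we have $g_n\in\mathcal G$, and (3.1) holds. The second term in (3.2) is at most $C_p^p$. Lemma A.1(ii) removes the truncation, so $\limsup_n\delta^{-p}R_{n,p}^p(f)\le C_p^p$.

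For the lower bound, fix $g\in\mathcal G$ with period $T$. The average of $g(s+T_n)-g(s)$ over $0\le s\le T$ equals $T_n$. Hence some translate $g_n\equiv g(s_n+\cdot)$ satisfies the inequality in (3.1), and we define $f$ by (3.1). By periodicity, the second term in (3.2) tends to $T^{-1}\int_0^TE(|\hat g-g|\wedge M)^p\,dt$. Letting $M\to\infty$ gives $\liminf_n\delta^{-p}R_{n,p}^p(f)\ge\rho_p(g)$. This proves (2.6).

(ii) Suppose that for each integer $i$, (2.7) with $K_\eta=i$ fails for some sample size $n_i$ and function $f^{(i)}$. Put $d_i\equiv\{V(f^{(i)})/n_i\}^{1/3}$. By Lemma A.1(i),

$$i\,(d_i^3+s_{n_i,p})\le K_0(d_i^p+s_{n_i,p}).$$

Thus $d_i^3+s_{n_i,p}=o(d_i^p)$. Since $p<3$, it follows that $d_i\to0$ and $n_i\to\infty$, and (2.5) holds along $n_i$. This contradicts part (i). $\square$

PROOF OF THEOREM 2.2. (i) Let $g(t)\equiv\lambda\lfloor t/\lambda\rfloor$, $0<b<\lambda$ and $c\equiv\lambda-b$. On $[0,\lambda]$ we have $Y(s)+bs=W(s)+bs$. Let $\tau$ be the location and $-m$ the value of the minimum of this process on $[0,\lambda]$.

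For $s<0$, $Y(s)+bs\ge W(s)+c|s|$. Hence $D_0^-(-b)$ is bounded by an exponential variable of rate $2c$ which is independent of $(\tau,m)$. If $m>D_0^-(-b)$ and $0<t<\tau$, then $\hat g(t)<-b$ by (2.2). Therefore

$$\int_0^\lambda P\{\hat g(t)<-b\}\,dt\ge E\tau-E\tau e^{-2cm}.\tag{3.3}$$

By Sparre Andersen's identity, $\tau$ has the law of the time spent below zero by $W(s)+bs$ in $[0,\lambda]$; see Soloff, Guntuboyina and Pitman (2019) for its use in isotonic regression. Thus $E\tau=\int_0^\lambda P\{N>b\sqrt s\}\,ds$.

For the last term of (3.3), the reflection formula

$$P\{m>x\}=P\{N\sqrt\lambda>x+b\lambda\}+e^{-2bx}P\{N\sqrt\lambda>x-b\lambda\}$$

gives $-\partial_bP\{m>x\}=2xe^{-2bx}P\{N\sqrt\lambda>x-b\lambda\}$. Also $m$ is Lipschitz in $b$, with $\partial_bm=-\tau$ almost surely. Differentiate $Ee^{-2cm}=1-2c\int_0^\infty e^{-2cx}P\{m>x\}\,dx$ in $b$, holding $c$ fixed. This yields

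$$E\tau e^{-2cm}\le\int_0^\infty2xe^{-2(b+c)x}\,dx=\frac1{2\lambda^2}.$$

By symmetry, the same bounds apply to $\{\hat g(t)>b\}$. Add the two, multiply by $pb^{p-1}$ and integrate over $0<b<\lambda$. With $\alpha\equiv\lambda^{3/2}$, we obtain

$$\rho_p(g)\ge\alpha^{-p/3}\Big\{E\int_0^1\min\big(|N|/\sqrt s,\alpha\big)^p\,ds-\alpha^{p-2}\Big\}.$$

For $z>0$,

$$\int_0^1\min(z/\sqrt s,\alpha)^p\,ds\ge z^2\alpha^{p-2}+2z^2\int_z^\alpha x^{p-3}\,dx.$$

Indeed, equality holds for $z\le\alpha$. For $z>\alpha$ the left side is $\alpha^p$, and we use $x^p\ge\alpha^p$ on $[\alpha,z]$. Consequently,

$$C_p^p\ge2\alpha^{-p/3}E\Big(N^2\int_{|N|}^\alpha x^{p-3}\,dx\Big),\qquad\alpha>0.\tag{3.4}$$

For $p\ne2$ the right side is $2\alpha^{-p/3}(\alpha^{p-2}-\mu_p)/(p-2)$, and we take $\alpha^{p-2}=p\mu_p/(6-2p)$. For $p=2$ it is $\alpha^{-2/3}(\log\alpha^2-\beta)$, where $\beta\equiv EN^2\log N^2=2-\gamma_0-\log2$, and we take $\log\alpha^2=3+\beta$. In both cases we get $C_p\ge\underline C_p$.

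The moments tabulated by Groeneboom and Wellner (2001) satisfy $E|Z|<0.4128$, $EZ^2<0.2636$ and $E|Z|^3<0.2114$. Hence $c_1<0.6553$, $c_2^2<0.6643$ and $c_3^3<0.8456$. The log-convexity of $p\mapsto c_p^p$ gives the last row of the following table, and (2.8) gives the row above it.

| $p$ | 1 | 1.1 | 1.25 | 1.5 | 2 | 2.5 | 3 |
|---|---|---|---|---|---|---|---|
| $\underline C_p>$ | 0.699 | 0.724 | 0.760 | 0.817 | 0.930 | 1.051 | |
| $c_p<$ | 0.656 | 0.682 | 0.716 | 0.758 | 0.816 | 0.892 | 0.946 |

If $p'\le p\le p''$ for adjacent columns $p'$ and $p''$, then $C_p\ge C_{p'}\ge\underline C_{p'}>c_{p''}\ge c_p$.

(ii) Fix $g\in\mathcal G$ with period $T$. For fixed $t$, put $e\equiv\hat g(t)-g(t)$ and $A^\pm(b)\equiv D_t^\pm(g(t)\pm b)$ for $b\in\mathbb R$. The processes $A^+$ and $A^-$ are independent. Each has the law of

$$A(b)\equiv\sup_{u\ge0}\{W(u)+bu-F(u)\},\tag{3.5}$$

with $F(u)=\int_0^u|g(t\pm s)-g(t)|\,ds\ge0$. These functions $F$ satisfy the conditions of Lemma A.3.

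*Step 1: separating the two sides.* Let $b,x>0$, and let $P_b$ be the law of a Brownian motion $\omega$ with drift $b$. At the first time $u$ at which $\omega$ crosses $x+F$, the likelihood ratio $dP_{-b}/dP_b$ equals $e^{-2b\omega(u)}\le e^{-2bx}$. Hence

$$P\{A(-b)>x\}\le e^{-2bx}P\{A(b)>x\}.$$

By (2.2), and conditioning on $A^-$,

$$P\{e<-b\}=P\{A^+(-b)>A^-(b)\}\le E\big[e^{-2bA^-(b)};A^+(b)>A^-(b)\big].$$

The same bound holds for $P\{e>b\}$ with the two sides exchanged. Let $G_t^\pm(b)\equiv Ee^{-2bA^\pm(b)}$. By independence,

$$P\{|e|>b\}\le E\max\big(e^{-2bA^-(b)},e^{-2bA^+(b)}\big)\le1-\{1-G_t^-(b)\}\{1-G_t^+(b)\}.\tag{3.6}$$

*Step 2: mixtures of uniform laws.* Let $q$ be the function in Lemma A.3. For $b>0$, Fubini's theorem and the substitution $v=2xy$ give

$$Ee^{-2bA(b)}=\int_0^\infty2be^{-2bx}P\{A(b)\le x\}\,dx=b\int_b^\infty\frac1{y^2}\Big\{\int_0^\infty ve^{-v}q\Big(y,\frac v{2y}\Big)dv\Big\}dy.$$

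The expression in braces is continuous and nonincreasing in $y>0$, with values in $[0,1]$. It is therefore $P\{H>y\}$ for a variable $H\in[0,\infty]$. The right side then equals $P\{UH>b\}$, where $U$ is uniform on $(0,1)$ and independent of $H$. Thus there are variables $H_t^\pm$ with

$$G_t^\pm(b)=P\{UH_t^\pm>b\},\qquad\int_0^\infty b^2G_t^\pm(b)\,db=\frac{E(H_t^\pm)^3}{12}.\tag{3.7}$$

By (3.6), $|e|$ is stochastically smaller than $\max(U_1H_t^-,U_2H_t^+)$, where $U_1$ and $U_2$ are uniform and the four variables are independent.

*Step 3: averaging over a period.* We claim that

$$\frac1T\int_0^TE(H_t^\pm)^3\,dt\le4.\tag{3.8}$$

By reflecting $g$, it suffices to treat $H_t^-$. Let $\phi(v)\equiv(1+v)e^{-v}$ and

$$\Psi(t,c)\equiv\int_0^\infty E\phi\big(2bD_t^-(c-b)\big)\,db.$$

This is finite, because $D_t^-(c-b)\ge\{Y(t)-Y(t-1)-c+b\}_+$. Also $\Psi(t+T,c+T)=\Psi(t,c)$.

Suppose that $g=c$ on $[s,s')$ and $g(s')=c+\Delta$. For $s\le t\le s'$, $D_t^-(c-b)$ is a Brownian motion with drift $b$, reflected at zero. Since $\phi'(0)=0$ and $\phi''(v)+\phi'(v)=-e^{-v}$, Itô's formula gives

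$$E\phi\big(2bD_{s'}^-(c-b)\big)-E\phi\big(2bD_s^-(c-b)\big)=-2b^2\int_s^{s'}G_t^-(b)\,dt.$$

Integrating in $b$ and using (3.7),

$$\Psi(s',c)=\Psi(s,c)-\frac16\int_s^{s'}E(H_t^-)^3\,dt.\tag{3.9}$$

At the jump, apply Lemma A.3 to $A(b)=D_{s'}^-(c-b)$, with corresponding function $q$. For $b>0$,

$$E\phi\big(2bA(b-\Delta)\big)=\int_0^\infty4b^2xe^{-2bx}P\{A(b-\Delta)\le x\}\,dx=8b^2\int_b^\infty\!\!\int_0^\infty x^2e^{-2xy}q(y-\Delta,x)\,dx\,dy.$$

Integrating in $b$ and substituting $v=2xy$, we find

$$\Psi(s',c+\Delta)=\frac13\int_0^\infty v^2e^{-v}\int_0^\infty q\Big(y-\Delta,\frac v{2y}\Big)dy\,dv.$$

The same formula with $\Delta=0$ gives $\Psi(s',c)$. Since $q\le1$ and $q$ is nondecreasing in its second argument, the inner integral is at most

$$\Delta+\int_0^\infty q\Big(y,\frac v{2(y+\Delta)}\Big)dy\le\Delta+\int_0^\infty q\Big(y,\frac v{2y}\Big)dy.$$

Therefore

$$\Psi(s',c+\Delta)\le\Psi(s',c)+\tfrac23\Delta.\tag{3.10}$$

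The jumps in one period add up to $T$. Summing (3.9) and (3.10) over a period proves (3.8).

*Step 4: moments.* For $y>0$ and $0\le r\le1$, direct integration gives

$$E\max(U_1y,U_2ry)^p=\frac{y^p}{p+1}\Big(1+\frac p{p+2}r^{p+1}\Big).$$

Let $2\le p<3$. Then $p/(p+2)\le p/4\le2^{p/3}-1$. So the last factor is at most $1+(2^{p/3}-1)r^3$, which is at most $(1+r^3)^{p/3}$ by concavity. By Step 2,

$$E|e|^p\le\frac1{p+1}E\big\{(H_t^-)^3+(H_t^+)^3\big\}^{p/3}.$$

Jensen's inequality and (3.8) now give $\rho_p(g)\le8^{p/3}/(p+1)$, which is (2.9). For $p\le2$ we use $C_p\le C_2$.

For $p=1$, the ratio $(1+r^2/3)/(1+r^3)^{1/3}$ is nondecreasing, since its derivative has the sign of $r(1-r)^2(r+2)$. Its value at $r=1$ is $2^{5/3}/3$. The same argument then gives $C_1\le2^{5/3}/3$. $\square$

PROOF OF THEOREM 2.3. We use Gaussian integration by parts, as Meyer and Woodroofe (2000) did, but apply it to the second derivative of the risk. Second variations are used in a similar spirit by Carrillo, Figalli and Patacchini (2017) to show that minimizers of certain interaction energies are discrete.

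Let $\Pi$ be the Euclidean projection onto the cone of nondecreasing vectors. It is Lipschitz, and its Jacobian $J$ is almost everywhere an orthogonal projection, namely averaging over blocks. Put

$$\xi\equiv\Pi(\theta+\varepsilon)-\theta,\qquad r(\theta)\equiv E\|\xi\|^2=\int\|\Pi(y)-\theta\|^2\varphi(y-\theta)\,dy,$$

where $\varphi$ is the standard normal density on $\mathbb R^n$. The function $r$ is smooth and unchanged by adding a constant vector to $\theta$. Its maximum is therefore attained, by compactness.

For a unit vector $u$, differentiation under the integral gives

$$\partial_u^2r=2-4E\langle\xi,u\rangle\langle\varepsilon,u\rangle+E\|\xi\|^2\big(\langle\varepsilon,u\rangle^2-1\big).$$

By Gaussian integration by parts, the last term equals $2E\langle\xi,Ju\rangle\langle\varepsilon,u\rangle$. Thus

$$\partial_u^2r=2-2E\big\langle\xi,(2I-J)u\big\rangle\langle\varepsilon,u\rangle.\tag{3.11}$$

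Let $\theta=(f_1,\dots,f_n)$ be a maximizer with $k(f)\ge2$. Let $S$ be the space of vectors which are constant on the level sets of $\theta$ and have equal first and last coordinates. Its dimension is $d\equiv k(f)-1$. For $u\in S$, the vector $\theta+su$ is feasible for all small $|s|$, so $\partial_u^2r(\theta)\le0$.

Sum (3.11) over an orthonormal basis of $S$, and let $\varepsilon_S$ be the projection of $\varepsilon$ on $S$. Since $\|2I-J\|\le2$,

$$d\le E\big\langle\xi,(2I-J)\varepsilon_S\big\rangle\le2\{r(\theta)\,d\}^{1/2}.$$

Hence $d\le4r(\theta)$, which is (2.10). The upper bound in (2.11) follows from (2.6) and $C_2^2\le4/3$.

By (2.6) and Lemma A.1(ii), there is $M<\infty$ such that, for large $n$, every maximizer satisfies

$$\frac{C_2^2}2\le\frac1n\sum_{j=1}^nE\big[e_j^2;|e_j|\le M\big]\le\frac M{\delta_n}R_{n,1}(f)\le MK_0\Big(\frac{k(f)}{n\delta_n^2}\Big)^{1/2}.$$

The last step is Lemma A.1(i). Since $n\delta_n^2=(nV^2)^{1/3}$, the lower bound in (2.11) follows. $\square$

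## APPENDIX

The first two lemmas connect (1.1) with the white noise model. The third is the representation used in the upper bound. Recall that $\sigma=1$ and $e_j=(\hat f_j-f_j)/\delta_n$.

LEMMA A.1. *Let $1\le p<3$ and suppose* (2.4) *holds.*

(i) *There is $K_0<\infty$ such that, for all $n$ and all nondecreasing $f$,*

$$R_{n,p}^p(f)\le K_0\big[\{V(f)/n\}^{p/3}+s_{n,p}\big],\qquad R_{n,1}(f)\le K_0\{k(f)/n\}^{1/2}.$$

(ii) *Under* (2.5),

$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{V(f)\le V_n}\frac1n\sum_{j=1}^nE\big[|e_j|^p;|e_j|>M\big]=0.$$

PROOF. Part (i) is essentially contained in Zhang (2002). We repeat his counting argument because (ii) needs it. By symmetry it suffices to treat positive errors.

Let $m_j$ be the largest $m\in\{1,\dots,n-j+1\}$ with $f_{j+m-1}-f_j\le m^{-1/2}$. Write $\bar y_{k,l}$ and $\bar\varepsilon_{k,l}$ for averages over $k\le i\le l$. The formula

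$$\hat f_j=\min_{l\ge j}\max_{k\le j}\bar y_{k,l}\tag{A.1}$$

[Robertson, Wright and Dykstra (1988)] implies

$$(\hat f_j-f_j)_+\le m_j^{-1/2}(1+\zeta_j),\qquad\zeta_j\equiv m_j^{1/2}\max_{k\le j}|\bar\varepsilon_{k,j+m_j-1}|.\tag{A.2}$$

For independent centered $X_i$, nondecreasing $b_i>0$ and $r\ge2$, Lemma A.2(ii) of Zhang (2002) states that

$$E\max_i\Big|\frac{X_1+\cdots+X_i}{b_i}\Big|^r\le K_r\Big\{\sum_i\frac{E|X_i|^r}{b_i^r}+\Big(\sum_i\frac{EX_i^2}{b_i^2}\Big)^{r/2}\Big\}.$$

With $b_i=i\vee m_j$, this gives

$$E\zeta_j^r\le K\Big\{m_j^{1-r/2}\max_iE|\varepsilon_i|^r+\max_i(E\varepsilon_i^2)^{r/2}\Big\}.\tag{A.3}$$

In particular, $E\zeta_j^{p\vee2}$ is bounded.

If $m_j\le m$, then either $j>n-m$ or $f_{j+m}-f_j>(m+1)^{-1/2}$. Since $\sum_j(f_{j+m}-f_j)\le mV(f)$, there are at most $m+2V(f)m^{3/2}$ such indices. Summing over dyadic ranges of $m_j$,

$$\frac1n\sum_{j:m_j\le x}m_j^{-p/2}\le K\Big\{s_{n,p}+\frac{V(f)}nx^{(3-p)/2}\Big\},\qquad x>0.\tag{A.4}$$

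The first bound in (i) follows with $x=\{n/V(f)\}^{2/3}$, or $x=n$ if $V(f)=0$. On a level set of $f$ with $n'$ points, $\sum_jm_j^{-1/2}\le\sum_{m\le n'}m^{-1/2}\le2\sqrt{n'}$. The Cauchy–Schwarz inequality then gives the second bound.

For (ii), take $x=\gamma\delta_n^{-2}$ with $\gamma>0$. By (A.2)–(A.4), the indices with $m_j\le x$ contribute at most $K\gamma^{(3-p)/2}+o(1)$. For the other indices, $(e_j)_+\le\gamma^{-1/2}(1+\zeta_j)$, and $m_j\to\infty$ uniformly.

Split $\varepsilon_i=\varepsilon_i'+\varepsilon_i''$, where $\varepsilon_i'$ is $\varepsilon_iI\{|\varepsilon_i|\le c\}$ minus its mean. Correspondingly, $\zeta_j\le\zeta_j'+\zeta_j''$. By (A.3), $E(\zeta_j')^4$ is bounded for fixed $c$. By (A.3) and (2.4),

$$\lim_{c\to\infty}\limsup_{n\to\infty}\sup_f\max_{j:m_j>x}E(\zeta_j'')^{p\vee2}=0.$$

So the contribution of these indices vanishes as $n\to\infty$ and then $M\to\infty$. Finally, let $\gamma\to0$. $\square$

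LEMMA A.2. *Conditions* (2.4), (2.5) *and* (3.1) *imply* (3.2).

PROOF. For $t\in I_j$ put $\tilde e(t)\equiv\hat f_j/\delta-g_n(t)$. By (3.1), the average of $|\tilde e(t)-e_j|$ over $[0,T_n)$ is at most $\delta^2$. The function $(|x|\wedge M)^p$ is Lipschitz and constant outside $[-M,M]$. It therefore suffices to prove

$$\frac1{T_n}\int_0^{T_n}\!\int_{-M}^M\big|P\{\tilde e(t)>a\}-P\{\hat g_n(t)-g_n(t)>a\}\big|\,da\,dt\to0.\tag{A.5}$$

Fix $\gamma>0$, $\ell\ge1$ and $\Lambda>0$. Call $t$ regular if $\ell\le t\le T_n-\ell$ and $g_n(t+\ell)-g_n(t-\ell)\le\Lambda$. By Markov's inequality, the other points form a proportion at most $2\ell/\Lambda+2\ell/T_n$ of $[0,T_n]$.

For regular $t$, let $F(s)\equiv\int_t^{t+s}\{g_n(u)-g_n(t)\}\,du$. This function is convex and nonnegative, with $F(0)=0$. By (2.2) and (A.1), both events in (A.5) have the form

$$\Big\{\inf_{s\le0}X(s)<\inf_{s>0}X(s)\Big\},\qquad X(s)\equiv F(s)-as+B(s).\tag{A.6}$$

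For the second event, $B$ is a two-sided Brownian motion. For the first, $B(s)=W_n(t+s)-W_n(t)$, where $W_n$ interpolates the values $W_n(k\delta^2)\equiv\delta\sum_{i\le k}\varepsilon_i$ linearly, and the infima are restricted to $t+s\in\{k\delta^2:0\le k\le n\}$.

In both cases, Kolmogorov's inequality on dyadic intervals shows that, with probability at least $1-K/(\gamma^2\ell)$,

$$|B(s)|\le\gamma(|s|\vee\ell)/4\quad\text{for all }s.\tag{A.7}$$

Assume (A.7), $a>\gamma$ and $|a-F(\ell)/\ell|>\gamma$. We check that, for large $n$, restricting both infima to $|s|\le\ell$ does not change whether (A.6) occurs. At the admissible points nearest to zero, $X\le\gamma\ell/4+o(1)$. On the left, $X\ge-\gamma\ell/4$ everywhere, and $X(s)\ge3\gamma\ell/4$ for $s\le-\ell$. So the left infimum is unchanged. On the right there are two cases.

- If $F(\ell)/\ell>a+\gamma$, convexity gives $X(s)\ge3\gamma\ell/4$ for $s\ge\ell$. The right infimum is also unchanged.
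- If $F(\ell)/\ell<a-\gamma$, then $X\le-3\gamma\ell/4+o(1)$ at the last admissible point of $(0,\ell]$. The event fails with or without the restriction.

The case $a<-\gamma$ is symmetric. The values of $a$ not covered have total measure at most $6\gamma$.

The probabilities of the two restricted events differ by $o(1)$, uniformly in regular $t$ and $|a|\le M$. Indeed, along any sequence of such pairs the functions $F(s)-as$ are uniformly Lipschitz on $[-\ell,\ell]$, so a subsequence converges uniformly to a Lipschitz function. The interpolated partial sums converge in law to Brownian motion on $[-\ell,\ell]$, since (2.4) implies Lindeberg's condition. In the limit the two infima are independent, and they have no atoms by the Cameron–Martin theorem. Hence both probabilities have the same limit.

The upper limit of the left side of (A.5) is thus at most $4M\ell/\Lambda+KM/(\gamma^2\ell)+6\gamma$. Let $\Lambda\to\infty$, then $\ell\to\infty$, then $\gamma\to0$. $\square$

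LEMMA A.3. *Let $F$ be convex and piecewise linear on $[0,\infty)$, with finitely many knots in bounded intervals, $F(0)=0$ and $F(u)/u\to\infty$ as $u\to\infty$. Let $A(b)$ be given by* (3.5). *There is a continuous function $q:\mathbb R\times(0,\infty)\to[0,1]$, nonincreasing in its first argument and nondecreasing in its second, such that*

$$P\{A(b)\le x\}=\int_b^\infty2xe^{-2x(y-b)}q(y,x)\,dy,\qquad b\in\mathbb R,\ x>0.\tag{A.8}$$

PROOF. We use time inversion and the classical representation of a Robin boundary problem by reflected Brownian motion.

The process $B(v)\equiv vW(1/v)$ is a Brownian motion. The function $h(v)\equiv-vF(1/v)$ is concave and piecewise linear, with knots $v_1>v_2>\cdots\downarrow0$. It is constant on $[v_1,\infty)$, and $h(0+)=-\infty$. Thus $h'(v)=\sum_i\kappa_iI\{v<v_i\}$ with $\kappa_i>0$. Put

$$X(v)\equiv B(v)+h(v)-xv,\qquad X^*(v)\equiv\sup_{0<v'\le v}X(v').$$

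Then $A(b)\le x$ if and only if $X(v)\le-b$ for all $v>0$. Define

$$q(y,x)\equiv E\exp\Big\{-2\sum_i\kappa_i\big(X^*(v_i)+y\big)_+\Big\}.\tag{A.9}$$

Since $X^*(0+)=-\infty$, only finitely many terms are nonzero, locally uniformly in $(y,x)$. Since also $X^*$ is nonincreasing in $x$, the function $q$ has the stated continuity and monotonicity. It remains to prove (A.8) for fixed $x$.

For $r\ge0$ let

$$w(v,r)\equiv P\{X(v')-X(v)\le r\text{ for all }v'\ge v\},\qquad\psi\equiv w+\frac{w_r}{2x},$$

where subscripts denote derivatives. Set $w=\psi=0$ for $r<0$. For $v\ge v_1$ and $r\ge0$ we have $w=1-e^{-2xr}$ and $\psi=1$.

Consider $v_{i+1}\le v<v_i$, where $h'$ equals a constant $c$. Put $\mu\equiv x-c$ and $s\equiv v_i-v$, and let $\varphi_s$ be the $N(0,s)$ density. By the Markov property,

$$w(v,r)=\int_0^\infty\big\{\varphi_s(z-r-\mu s)-e^{-2\mu r}\varphi_s(z+r-\mu s)\big\}w(v_i,z)\,dz.$$

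So $w$ is smooth between knots, up to the boundary $r=0$. Differentiate this formula in $r$ and integrate by parts, using $w(v_i,0)=0$. Induction on $i$ then shows that $w_r$ is bounded and continuous on $[v_i,\infty)\times[0,\infty)$ for every $i$.

Between knots, $w_v+w_{rr}/2+\mu w_r=0$, and $\psi$ satisfies the same equation. At $r=0$ we have $w=w_v=0$, so that $w_{rr}=-2\mu w_r$. Therefore

$$\psi_r(v,0)=\frac cx\,w_r(v,0)=2h'(v)\psi(v,0).\tag{A.10}$$

Fix $y$, and put $L(v)\equiv(X^*(v)+y)_+$ and $Q(v)\equiv-y-X(v)+L(v)$. Then $Q$ is a reflected Brownian motion with drift $x-h'$, and $L$ increases only when $Q=0$. By Itô's formula and (A.10),

$$\exp\Big\{-2\int_0^vh'\,dL\Big\}\,\psi\big(v,Q(v)\big)\tag{A.11}$$

is a bounded martingale on each interval $[v_k,v_1]$. Its value at $v_1$ is the random variable in (A.9). The same argument, for the reflected motion started from $r$ at time $v$, shows that $0\le\psi(v,r)\le1$.

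On the event $\{X^*(v_k)\le-y\}$, whose probability tends to one, the value of (A.11) at $v_k$ is $\psi(v_k,-y-X(v_k))$. Hence

$$q(y,x)=\lim_{k\to\infty}E\psi\big(v_k,-y-X(v_k)\big).$$

Finally, the definition of $\psi$ and $w(v,0)=0$ give $w(v,r)=\int_0^\infty2xe^{-2xz}\psi(v,r-z)\,dz$. Consequently,

$$P\Big\{\sup_{v\ge v_k}X(v)\le-b\Big\}=Ew\big(v_k,-b-X(v_k)\big)=\int_b^\infty2xe^{-2x(y-b)}E\psi\big(v_k,-y-X(v_k)\big)\,dy.$$

Letting $k\to\infty$ gives (A.8) by dominated convergence. $\square$
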